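# A Short Proof of the Regret Bound for Cascading Contextual Assortment Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\tilde{\mathcal O}(d\sqrt T)$ regret bound that Choi, Udwani, and Oh state for their algorithm `UCB-CCA+`. We keep their confidence radius and their leading constant $36$, and we remove their second term, so the curvature constant $\kappa$ disappears from the bound. The proof consists of three elementary lemmas and a telescoping sum. It needs no Taylor expansion of the reward, no self-concordance, no reordering of the cascade, and no imported Bernstein inequality. The original paper defines the weights of its design matrix in two inconsistent ways. We prove the theorem for one definition, with parameters in the unit ball as the original proof requires, and we show that it is false for the other.

## 1 Introduction

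A recommender system often shows its items in rows, and a user reads row after row until something is worth a click. Choi, Udwani, and Oh [4] model this as the *cascading contextual assortment bandit*. An action is a sequence of $K$ assortments of $M$ items each, and the choice within an assortment follows a multinomial logit (MNL) model with an unknown $d$-dimensional parameter.

Their main result [4, Theorem 5.2] bounds the regret of the optimistic algorithm `UCB-CCA+` by

$$
36\,\gamma_T\sqrt{2dTL_T}+\frac{216(1+Me)}{\kappa}\,\gamma_T^2\,dL_T,
\qquad L_t:=\log\Big(1+\frac{KMt}{d\lambda}\Big). \tag{1}
$$

Here $\gamma_T$ is the confidence radius, $\lambda\ge1$ is the ridge parameter, and $\kappa$ is a lower bound on the curvature of the MNL model. The leading term is free of $\kappa$ and only logarithmic in $K$ and $M$.

The proof in [4] uses ten lemmas and two imported results. Much of it addresses two difficulties. The first is (i) **the nonlinearity of the choice model**, handled by self-concordance and a second-order expansion. The second is (ii) **the unobserved tail of the cascade**, handled by moving two selected assortments to the front. We know of no other proof. The nearest later analyses [7; 9] treat special cases with different algorithms, and they also rely on self-concordance (Table 1). This raises a question:

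*Can the bound be obtained directly from the MNL formula?*

Table 1: Analyses of the model and its special cases, with $\lambda$ tuned.

| Analysis | Setting | Uses self-concordance | Regret bound |
|---|---|---|---|
| Choi et al. [4] | all $K,M$ | yes | $\tilde{\mathcal O}(d\sqrt T+Md^2/\kappa)$ |
| Lee and Oh [7] | $K=1$ | yes | $\tilde{\mathcal O}(d\sqrt{T/M}+d^2/\kappa)$ |
| Liu et al. [9] | $M=1$ | yes | $\tilde{\mathcal O}(d\sqrt T+d^2/\kappa)$ |
| Theorem 4.2 | all $K,M$ | no | $\tilde{\mathcal O}(d\sqrt T)$ |

It can, and the contributions of this paper are the following.

- We prove that the first term of (1) alone bounds the regret (Theorem 4.2).
- For (i), we use an exact identity for the odds of an item against the outside option (Lemma 4.4). No remainder term arises.
- For (ii), we write the prediction error as an expected sum over the assortments that the user examines. Every display order is covered.
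- We prove the concentration bound from first principles, allowing for the dependence between clicks within an assortment (Lemma 4.3).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|x\|_V^2=x^\top Vx$ for positive semidefinite $V$. The Euclidean unit ball of $\mathbb R^d$ is $\Theta$. For a positive semidefinite $d\times d$ matrix $C$, expanding the product of eigenvalues and applying the AM–GM inequality give

$$
1+\operatorname{tr}C\le\det(I+C)\le(1+\operatorname{tr}C/d)^d. \tag{2}
$$

### 2.2 Cascading Contextual Assortment Bandit Problem

In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$ for $i\in[N]$, which may depend on the past. It offers a cascade $S_t=(A_{t1},\dots,A_{tK})$ of disjoint $M$-element subsets of $[N]$. The index $0$ denotes the outside option, with $x_{t0}=0$. Define

$$
p_t(i|A,\theta)=\frac{\exp(x_{ti}^\top\theta)}{1+\sum_{j\in A}\exp(x_{tj}^\top\theta)},\qquad i\in A\cup\{0\}.
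$$

On reaching $A_{tk}$, the user makes a choice $c_{tk}$ with conditional law $p_t(\cdot|A_{tk},\theta^*)$, and continues only if $c_{tk}=0$. Let $O_t$ be the number of assortments examined. By the end of round $t$, the agent has seen the choices indexed by

$$
\mathcal I_t=\{(\tau,k):\tau\le t,\ k\le O_\tau\}.
$$

The expected reward of a cascade $S=(A_1,\dots,A_K)$ under $\theta$ is the probability of a click:

$$
f_t(S,\theta)=1-\prod_{k=1}^Kp_t(0|A_k,\theta).
$$

### 2.3 $\alpha$-Regret

For $\alpha\in(0,1]$, the $\alpha$-regret is

$$
\mathcal R^\alpha(T)=\mathbb E\sum_{t=1}^Tr_t,\qquad r_t=\alpha\max_Sf_t(S,\theta^*)-f_t(S_t,\theta^*).
$$

Note that $r_t\le1$.

## 3 Algorithm: `UCB-CCA+`

### 3.1 Confidence Set and Optimistic Action

Let $\dot p_t(i|A,\theta)=p_t(i|A,\theta)\big(1-p_t(i|A,\theta)\big)$ be the derivative of the choice probability of item $i$ with respect to its own utility. Set

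$$
g_t(\theta)=\lambda\theta+\sum_{(\tau,k)\in\mathcal I_t}\sum_{i\in A_{\tau k}}p_\tau(i|A_{\tau k},\theta)\,x_{\tau i},
$$

$$
H_t(\theta)=\lambda I+\sum_{(\tau,k)\in\mathcal I_t}\sum_{i\in A_{\tau k}}\dot p_\tau(i|A_{\tau k},\theta)\,x_{\tau i}x_{\tau i}^\top .
$$

The regularized maximum likelihood estimate $\hat\theta_t\in\mathbb R^d$ satisfies the first-order condition

$$
g_t(\hat\theta_t)=\sum_{(\tau,k)\in\mathcal I_t}x_{\tau c_{\tau k}}. \tag{3}
$$

For $t\ge1$, the confidence set is

$$
B_t=\big\{\theta\in\Theta:\ \|g_t(\hat\theta_t)-g_t(\theta)\|_{H_t(\theta)^{-1}}\le\gamma_t\big\},
$$

where

$$
\gamma_t=\frac{3\sqrt\lambda}{2}+\frac{2\Lambda_t}{\sqrt\lambda},\qquad \Lambda_t=\frac d2L_t+2\log t+d\log2 .
$$

This is exactly the radius $\gamma_t(1/t^2)$ of [4, Theorem 5.2] with $\lambda_t=\lambda$. It increases with $t$.

In round $t\ge2$, `UCB-CCA+` maximizes $f_t(S,\theta)$ jointly over cascades $S$ and $\theta\in B_{t-1}$. It then permutes the chosen assortments, which leaves $f_t$ unchanged. We use only the following consequence: whenever $B_{t-1}\neq\emptyset$,

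$$
\theta_t\in B_{t-1}\quad\text{and}\quad f_t(S_t,\theta_t)\ge\alpha\max_{S,\ \theta\in B_{t-1}}f_t(S,\theta). \tag{4}
$$

In round $1$, or if $B_{t-1}$ is empty, any cascade may be offered.

### 3.2 Two Conventions

Two points in [4] must be settled before its theorem can be proved.

**The parameter set.** In [4], both the confidence set and the infimum defining $\kappa$ are written over $\mathbb R^d$. Read literally, $\kappa>0$ forces every feature to vanish: take $\theta=-sx_{ti}$ with $s\to\infty$. The theorem is then trivial. The proof in [4] treats all candidate parameters as having norm at most one (see its Lemma C.5). We therefore let $\theta$ range over $\Theta$.

**The weights.** Section 5.1.1 of [4] describes $\dot p$ as the partial derivative, which is $p_i(1-p_i)$, and the proof of its Lemma C.3 uses that value. The formula printed next to the description is instead $p_ip_0$. The two agree only when $M=1$. We use the derivative, because with $p_ip_0$ the bound (1) is false (Proposition C.1).

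Both conventions match the confidence set of Agrawal et al. [3], on which that of [4] is based.

## 4 Regret Analysis of `UCB-CCA+`

### 4.1 Regularity Condition

**Assumption 4.1.** $\|\theta^*\|_2\le1$, and $\|x_{ti}\|_2\le1$ for all $t$ and $i$.

**Discussion of the Assumption.** This is Assumption 4.1 of [4], and it is in force throughout. We make no separate curvature assumption.

### 4.2 Regret Bound

**Theorem 4.2.** *Let $\lambda\ge1$, $\alpha\in(0,1]$, and $T\ge1$. Every policy satisfying (4), and in particular `UCB-CCA+`, has*

$$
\mathcal R^\alpha(T)\le36\,\gamma_T\sqrt{2dT\log\Big(1+\frac{KMT}{d\lambda}\Big)}.
$$

**Discussion of Theorem 4.2.** The right-hand side is the first term of (1), so Theorem 5.2 of [4] follows with its stated constants. Taking $\lambda=d\log(eKMT)$ gives regret $\mathcal O(d\sqrt T\log(eKMT))$. The theorem also shows that the swapping step of `UCB-CCA+` can be omitted. This matters in practice, since that step is specified through $H_{t-1}(\theta^*)$, which the agent does not know.

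### 4.3 Proof Outline

The first lemma says that the confidence set is valid.

**Lemma 4.3 (Coverage).** *For every $t\ge1$, $\ \mathbb P(\theta^*\notin B_t)\le t^{-2}$.*

The second compares two MNL distributions on one assortment. From now on, $m:=1+Me$.

**Lemma 4.4 (One assortment).** *Fix a round $t$, an assortment $A$, and $\theta\in\Theta$. Write $p_i=p_t(i|A,\theta^*)$, $q_i=p_t(i|A,\theta)$, and $a_i=x_{ti}^\top(\theta-\theta^*)$. Then*

$$
\sum_{i\in A}(p_i+q_i)a_i^2\le\frac{8m}{3}\sum_{i\in A}(q_i-p_i)a_i, \tag{5}
$$

$$
p_0-q_0\le\frac{6e^2}{5m}\sqrt{(1-q_0)\sum_{i\in A}p_ia_i^2}. \tag{6}
$$

Summing (5) over the data bounds the estimation error in the norm of

$$
D_t(\theta)=\lambda I+\sum_{(\tau,k)\in\mathcal I_t}\sum_{i\in A_{\tau k}}p_\tau(i|A_{\tau k},\theta)\,x_{\tau i}x_{\tau i}^\top,\qquad D_t:=D_t(\theta^*).
$$

**Lemma 4.5 (Estimation error).** *If $\theta,\theta^*\in B_t$, then $\|\theta-\theta^*\|_{D_t}\le\frac{8\sqrt2}{3}\,m\,\gamma_t$.*

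The factor $m$ in Lemma 4.5 cancels the factor $1/m$ in (6), so no power of $M$ survives. The factors $1-q_0$ in (6) telescope along the cascade to at most $1$, so no power of $K$ appears. A determinant computation then sums the errors over rounds. Appendix B gives the complete proof.

## A Further Discussion of Related Work

The model, the algorithm, and the target bound are due to Choi et al. [4]. Their confidence set descends from those for logistic bandits [5; 2] through the MNL version in [3]. Lee and Oh [7] report errors in the analysis of [3], and we use none of its lemmas. For $K=1$, the algorithm of [7] has a better leading dependence on $M$ than Theorem 4.2.

The treatment of the cascade adapts known ideas. Telescoping a difference of products is standard for cascading bandits [6; 15]. Wang and Chen [13] weight each error by the probability that it is observed. Liu et al. [10; 11; 9] combine that weighting with variances to remove the dependence on $K$ for individual arms.

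Lemma 4.3 uses the method of mixtures [1], restricted to the unit ball as in [5]. Uniform mixing distributions appear in [8], and Ziemann [14] uses uniform distributions on ellipsoids to prove a Bernstein inequality. Keeping only the pairs that contain the outside option, as we do in proving (5), is a finite-difference version of the Hessian bound in [12]. The final determinant computation is the elliptical potential argument of [1].

What this paper adds is the matched pair (5)–(6), which removes the second-order analysis, and a direct coverage proof at the radius of [4]. It also adds the counterexample in Appendix C.

## B Proof of Theorem 4.2

### B.1 Proof of Lemma 4.3

*One choice.* Fix $v\in\Theta$ and an examined assortment $A$, and condition on everything before the user's choice $c$. Let $p_i$ be the true choice probabilities. Put $a_i=x_i^\top v\in[-1,1]$ and $\bar a=\mathbb E a_c$. Using $2a_ia_j\ge-a_i^2-a_j^2$ for $i\ne j$, we get

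$$
\bar a^2=\sum_{i,j\in A}p_ip_ja_ia_j\ge\sum_{i\in A}p_i(2p_i+p_0-1)a_i^2 .
$$

Let $Y=a_c-\bar a/2$. Then $|Y|\le3/2$, and on this range $e^Y\le1+Y+Y^2$. Since $a_c-\bar a=Y-\mathbb EY$ and $\log(1+y)\le y$,

$$
\begin{aligned}
\log\mathbb Ee^{a_c-\bar a}\le\mathbb EY^2
&=\sum_{i\in A}p_ia_i^2-\frac34\bar a^2\\
&\le\sum_{i\in A}\frac{7-6p_i-3p_0}{4}\,p_ia_i^2
\le2\sum_{i\in A}p_i(1-p_i)a_i^2 .
\end{aligned}\tag{7}
$$

The last step amounts to $2p_i\le1+3p_0$, which holds because $p_i\le1$ and $p_i\le ep_0$.

*Averaging.* Put

$$
W=H_t(\theta^*)-\lambda I,\qquad Z=g_t(\hat\theta_t)-g_t(\theta^*)+\lambda\theta^*,\qquad F(v)=v^\top Z-2\|v\|_W^2 .
$$

By (3), $v^\top Z$ is the sum of the variables $a_c-\bar a$ over the examined assortments. Whether an assortment is examined is determined by earlier choices. Applying (7) to one choice at a time therefore gives $\mathbb Ee^{F(v)}\le1$ for each $v\in\Theta$. By Fubini's theorem and Markov's inequality, with probability at least $1-t^{-2}$ the average of $e^F$ over $\Theta$ is at most $t^2$. Assume that this event occurs.

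Let $\mathcal E=\{u:\|u\|^2_{\lambda I+4W}\le\lambda/4\}$. Since $\dot p\le1/4$, we have $\operatorname{tr}(4W)\le KMt$, and (2) gives

$$
\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\Theta}=2^{-d}\det(I+4W/\lambda)^{-1/2}\ge2^{-d}e^{-dL_t/2}.
$$

Take any $v$ with $\|v\|^2_{\lambda I+W}=\lambda/4$. Both $v$ and the points of $\mathcal E$ have Euclidean norm at most $1/2$, so $v+\mathcal E\subseteq\Theta$. Hence the average of $e^F$ over $v+\mathcal E$ is at most $t^22^de^{dL_t/2}=e^{\Lambda_t}$.

For $u$ uniform on $\mathcal E$, we have $\mathbb E_uu=0$ and $\|u\|_W^2\le\lambda/16$. Jensen's inequality now yields

$$
F(v)-\lambda/8\le\mathbb E_uF(v+u)\le\Lambda_t .
$$

Substituting $\|v\|_W^2=\lambda/4-\lambda\|v\|_2^2$ and using $\|\theta^*\|_2\le1$, we obtain

$$
v^\top(Z-\lambda\theta^*)\le\Lambda_t+\frac{5\lambda}8+\lambda\big(\|v\|_2-2\|v\|_2^2\big)\le\Lambda_t+\frac{3\lambda}4=\frac{\sqrt\lambda}2\gamma_t .
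$$

The maximum of the left side over all such $v$ is $\frac{\sqrt\lambda}2\|g_t(\hat\theta_t)-g_t(\theta^*)\|_{H_t(\theta^*)^{-1}}$. Thus $\theta^*\in B_t$. $\square$

### B.2 Proof of Lemma 4.4

All utilities lie in $[-1,1]$. Hence $|a_i|\le2$ and $1/m\le p_0,q_0\le1/(1+M/e)\le e^2/m$. With $a_0=0$, the MNL formula gives

$$
q_ip_j=e^{a_i-a_j}q_jp_i\qquad\text{for all } i,j\in A\cup\{0\}. \tag{8}
$$

Taking $j=0$, we find that

$$
b_i:=q_ip_0-q_0p_i=(q_ip_0+q_0p_i)\tanh\frac{a_i}2=2\sqrt{p_0q_0p_iq_i}\,\sinh\frac{a_i}2 .
$$

For $y\in[0,1]$, concavity gives $\tanh y\ge y\tanh1\ge\frac34y$, and convexity gives $\sinh y\le y\sinh1\le\frac65y$.

To prove (5), expand over unordered pairs:

$$
\sum_{i\in A}(q_i-p_i)a_i=\sum_{\{i,j\}\subseteq A\cup\{0\}}(q_ip_j-q_jp_i)(a_i-a_j)\ge\sum_{i\in A}b_ia_i\ge\frac3{8m}\sum_{i\in A}(p_i+q_i)a_i^2 .
$$

Every pair contributes a nonnegative amount by (8), and the first inequality keeps only the pairs containing $0$.

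To prove (6), note that $\sum_{i\in A}b_i=(1-q_0)p_0-q_0(1-p_0)=p_0-q_0$. Therefore

$$
p_0-q_0\le\frac{6e^2}{5m}\sum_{i\in A}\sqrt{q_i}\,\sqrt{p_i}\,|a_i| ,
$$

and the Cauchy–Schwarz inequality finishes the proof. $\square$

### B.3 Proof of Lemma 4.5

Let $\Delta=\theta-\theta^*$ and $X=\|\Delta\|^2_{D_t(\theta)}+\|\Delta\|^2_{D_t(\theta^*)}$. Summing (5) over $\mathcal I_t$, and using $2\le8m/3$ for the ridge terms, gives

$$
X\le\frac{8m}3\Delta^\top\big(g_t(\theta)-g_t(\theta^*)\big)
\le\frac{8m}3\gamma_t\big(\|\Delta\|_{H_t(\theta)}+\|\Delta\|_{H_t(\theta^*)}\big)
\le\frac{8m}3\gamma_t\sqrt{2X}.
$$

The second inequality inserts $g_t(\hat\theta_t)$ and uses $\theta,\theta^*\in B_t$. The third uses $H_t(\cdot)\preceq D_t(\cdot)$. Hence $\|\Delta\|_{D_t}\le\sqrt X\le\frac{8\sqrt2}3m\gamma_t$. $\square$

### B.4 Proof of the Theorem

*One round.* Let $t\ge2$, and let $\mathbb E_t$ condition on everything before the user's choices in round $t$. Suppose that $\theta^*\in B_{t-1}$, an event determined by that information. Write

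$$
P_k=p_t(0|A_{tk},\theta^*),\qquad Q_k=p_t(0|A_{tk},\theta_t),\qquad w_k=\prod_{j>k}Q_j\in[0,1].
$$

The user reaches assortment $k$ with probability $\prod_{j<k}P_j$. By (4) and telescoping,

$$
r_t\le\prod_kP_k-\prod_kQ_k=\sum_{k=1}^K\Big(\prod_{j<k}P_j\Big)w_k(P_k-Q_k)=\mathbb E_t\rho_t,
\qquad \rho_t:=\sum_{k\le O_t}w_k(P_k-Q_k).
$$

A second telescoping sum gives

$$
\sum_{k=1}^Kw_k(1-Q_k)=1-\prod_kQ_k\le1. \tag{9}
$$

In particular, $\rho_t\le1$.

Now apply (6) to each term of $\rho_t$, followed by the Cauchy–Schwarz inequality over $k$. By (9) and $w_k^2\le w_k$,

$$
\rho_t\le\frac{6e^2}{5m}\|\theta_t-\theta^*\|_{D_t-D_{t-1}}\le\frac{6e^2}{5m}\|\theta_t-\theta^*\|_{D_{t-1}}\sqrt{z_t},
$$

where $z_t$ is the trace of the positive semidefinite matrix $C_t=D_{t-1}^{-1/2}(D_t-D_{t-1})D_{t-1}^{-1/2}$. The last step uses $C_t\preceq z_tI$.

Lemma 4.5 and $16\sqrt2\,e^2/5<34$ give $\rho_t\le34\gamma_T\sqrt{z_t}$. Since also $\rho_t\le1\le34\gamma_T$, we conclude that

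$$
r_t\le34\,\gamma_T\,\mathbb E_t\sqrt{\min\{1,z_t\}}\qquad\text{whenever }\theta^*\in B_{t-1}. \tag{10}
$$

*Summing over rounds.* We have $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, and $\operatorname{tr}(D_T-\lambda I)\le KT$. The two sides of (2) therefore give, on every sample path,

$$
\sum_{t=1}^T\min\{1,z_t\}\le2\sum_{t=1}^T\log\frac{\det D_t}{\det D_{t-1}}=2\log\det(D_T/\lambda)\le2dL_T .
$$

By Lemma 4.3, round $1$ and the rounds with $\theta^*\notin B_{t-1}$ contribute at most $1+\sum_{s\ge1}s^{-2}<3$ to the expected regret. Put $\Gamma=\gamma_T\sqrt{2dTL_T}$. Summing (10) and applying the Cauchy–Schwarz inequality over $t$, we get

$$
\mathcal R^\alpha(T)\le34\,\Gamma+3 .
$$

Finally, $d\lambda\ge1$ implies $\Gamma^2\ge\frac92d\lambda\log\big(1+\frac1{d\lambda}\big)\ge\frac92\log2>\frac94$. Thus $3\le2\Gamma$, and $\mathcal R^\alpha(T)\le36\,\Gamma$. $\square$

**Remark.** Lemmas 4.3 and 4.5 each concern a single time $t$. The proof therefore also covers deterministic ridge parameters $\lambda_t\ge\lambda$, with $\max_{t\le T}\gamma_t$ in place of $\gamma_T$.

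## C Failure of the Bound with the Weights $p_ip_0$

This appendix justifies the second convention in Section 3.2. It is not part of the proof of Theorem 4.2.

**Proposition C.1.** *Suppose that $H_t(\theta)$ is defined with the weights $p_ip_0$. Then `UCB-CCA+` violates (1) on an instance that satisfies Assumption 4.1 and has $p_ip_0\ge\kappa:=e^{-1}(1+Me)^{-2}$ throughout $\Theta$. This holds whether $B_t$ is taken inside $\Theta$ or inside $\mathbb R^d$.*

*Proof.* Let $d=K=\lambda=\alpha=1$, and let $M$ be large and odd. Set $N=M+1$, $\theta^*=1/M$, and $T=M^8$. In the first $M$ rounds, half of the items have feature $1$ and half have feature $-1$. Afterwards, one item has feature $1$ and the other $M$ have feature $0$. The bound on $p_ip_0$ holds because utilities lie in $[-1,1]$.

In each of the first $M$ rounds, any assortment contains at least $(M-1)/2$ items of each sign. Each sign is therefore clicked with conditional probability at least $\frac12\cdot\frac{M-1}{M+1}e^{-2/M}$. So every sequence of $M$ signs has probability at least $(e^{-4}-o(1))2^{-M}$. By (3) and the central limit theorem for fair signs, the event

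$$
-2\sqrt M\le g_M(\hat\theta_M)\le-\sqrt M
$$

has probability bounded below by a positive constant. Assume that it occurs.

The function $g_M$ is increasing, with $|g_M(0)|\le1$ and $g_M(-1)=-(\tanh1+o(1))M$. Hence $\hat\theta_M\in(-1,0)$.

For every real $\theta$, each of the first $M$ assortments has at least $(M-1)/2$ items of nonnegative utility. This gives $p_0\le2/(M+1)$, and so $H_M(\theta)\le3$. Consequently, every $\theta\ge0$ satisfies

$$
\frac{|g_M(\theta)-g_M(\hat\theta_M)|}{\sqrt{H_M(\theta)}}\ge\frac{\sqrt M-1}{\sqrt3}>\gamma_T,
$$

because $\gamma_T=\mathcal O(\log M)$. The confidence set is thus nonempty and contains only negative parameters. The algorithm then offers the $M$ items with feature $0$, which changes neither $g_t$, $H_t$, nor $\hat\theta_t$. By induction, it does so in every round up to $T$.

Each of these rounds has regret $\frac1{M+1}-\frac1{M+e^{1/M}}=\Omega(M^{-3})$, and no round has negative regret. Hence $\mathcal R^1(T)=\Omega(M^5)$, whereas (1) is $\mathcal O(M^4\log^{3/2}M)$. $\square$

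## D Limitations

As in [4], the numerical constants rely on the unit norm bounds of Assumption 4.1, under which $1/\kappa$ is of order $M^2$. For a parameter ball of larger radius, the constants in our argument grow exponentially with the radius. We do not address the cost of the joint maximization in (4). We also do not revisit the weaker $\tilde{\mathcal O}(d\sqrt T/\kappa)$ bound that [4] gives for its other algorithm, `UCB-CCA`.
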